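\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[a4paper,centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fs}{\mathfrak s}
\newcommand{\ii}{\mathrm i}
\newcommand{\de}{\mathrm d}
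\newcommand{\Mb}{\overline M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Five quantum experts suffice]{On the global convergence of mixtures of quantum neural networks: five experts suffice and four do not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the outcome of gradient flow for a uniform mixture of $N$ quantum neural networks. The experts are overparametrized circuits with random frozen gates and a Pauli measurement. For every training set and every convex analytic loss, we prove that the flow converges almost surely. Its limit is at least as good as any mixture, of any size, whose output is multiplied by $1-4/N$, up to a correction exponentially small in the number of qubits. We also prove that this factor cannot be raised above $\sqrt{1-4/N}$, and that no positive factor works for $N\le4$. Thus five is the least number of experts with a convergence guarantee that is uniform in the number of qubits and in the data.
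\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A quantum neural network (QNN) encodes an input in a quantum state, applies a circuit with tunable gates, and returns the expectation of an observable. Its parameters are chosen by gradient methods. The loss is not convex and can have exponentially many local minima \cite{YW}, so it is a basic problem of quantum machine learning to find architectures for which training succeeds.

This paper concerns the mixture of experts
\begin{equation}\label{eq:moe}
F_N(\Theta,x)\coloneqq\frac1N\sum_{i=1}^Nf(\theta^i,x),\qquad \Theta=(\theta^1,\dots,\theta^N),
\end{equation}
where $f$ is the output of a QNN and all the experts are trained together. Mixtures of quantum experts have been used for image classification in \cite{TBD}. The mean-field limit of \eqref{eq:moe} was obtained in \cite{MPD}, and Melchor Hernandez \cite{MH} studied the fluctuations and large deviations around it. These two works describe training on a bounded time interval. They are motivated by the expectation that a wide mixture avoids poor local minima without entering the lazy regime. They leave open whether this happens, and how many experts it takes. We answer both questions for overparametrized experts.

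Let us recall what is known about convergence. Girardi and De Palma \cite{GD} prove that networks with many qubits are trainable in the lazy regime. You, Chakrabarti, Chen and Wu \cite{YCCW} consider one deep circuit with Haar-random frozen gates and the quadratic loss, and show that its training is not lazy. They prove convergence under the assumption that a time-dependent kernel stays uniformly positive, and they verify this assumption for a single training example. More is known for the variational eigensolver, whose loss is linear in the state. There, convergence is proved at large depth in \cite{YCW}, and for locally surjective parametrizations in \cite{Wied}; see \cite{Lar,Ans} for the effect of overparametrization on the landscape. For a linear loss the experts in \eqref{eq:moe} do not interact, so these results do not address the effect of mixing.

On the classical side, the global convergence theorem of Chizat and Bach \cite{CB} concerns the limit $N\to\infty$, and it needs a homogeneity that quantum experts lack. The results closest in spirit to ours concern low-rank factorizations of semidefinite programs. For generic costs, second-order critical points are optimal once the rank exceeds a multiple of the square root of the number of constraints \cite{BVB}. For the MaxCut relaxation, rank $k$ gives a relative error $O(1/k)$ in every dimension \cite{MMMO}.

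\subsection{Our results}

Let $\rho(x)$ be the state of $m$ qubits that encodes $x$, and let the measured observable be a Pauli string. Every mixture, whatever its size and its circuits, computes a function
\begin{equation}\label{eq:linear}
x\longmapsto\tr[\rho(x)X],\qquad X=X^\dagger,\quad\tr X=0,\quad\|X\|\le1 .
\end{equation}
We compare the trained mixture with this class. Formal statements are given in Theorem~\ref{thm:main} and Proposition~\ref{prop:random}.

\begin{thm}\label{thm:inf1}
Let $m$ be large. Let each expert consist of $d\ge6\cdot4^m$ Pauli rotations separated by frozen gates, which are drawn once from the Haar measure or as random one-dimensional circuits of depth $O(m)$. With overwhelming probability over the frozen gates, the following holds for every $N$, every training set and every convex analytic loss. Gradient flow from the uniform initialization converges almost surely, and its final loss is at most the loss of every function \eqref{eq:linear} with
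\begin{equation}\label{eq:factor}
\|X\|\le1-\frac4N-2^{1-m/2}.
\end{equation}
For Haar gates, the same holds for every $X$ with $\|X\|\le1-8/N$.
\end{thm}

In particular, five experts whose averaged output is multiplied by $6$ fit exactly the labels produced by any mixture. The number of experts depends neither on the number of qubits nor on the number of examples, and nothing is assumed about the tangent kernel. The second result shows that five is the right number (see Theorem~\ref{thm:trap}).

\begin{thm}\label{thm:inf2}
For $N\ge4$, the right-hand side of \eqref{eq:factor} cannot be replaced by a constant larger than $\sqrt{1-4/N}$. For $N\le4$, it cannot be replaced by any positive constant. This is so at every larger depth as well. For $N\ge2$, the failure occurs on labels that the mixture can represent exactly.
\end{thm}

The main new ingredient is Lemma~\ref{lem:key}, which counts descent directions that move the experts against each other without changing the mixture to first order. The other steps adapt known ideas. The traps of Theorem~\ref{thm:inf2} combine the families of projections with scalar sum found by Kruglyak, Rabanovich and Samo\u{\i}lenko \cite{KRS} with the Schubert calculus method for eigenvalue inequalities \cite{HR,Ful}. To pass from the unitary group to the angles of a circuit, we take the point of view of \cite{LKB}. At singular points we bound the index of a second variation, as is done for abnormal extremals in control theory \cite{AS}.

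Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:concl} discusses their limits and some open problems.

\section{Preliminaries and notation}\label{sec:prelim}

We set $D\coloneqq2^m$. We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Hilbert--Schmidt norm and scalar product. Scalar products are antilinear in the first entry. The real space of traceless Hermitian $D\times D$ matrices is denoted by $\fh$. Pauli strings are always different from the identity.

\subsection{Training data}

Each input $x$ is encoded in an arbitrary density matrix $\rho(x)$ on $\C^D$. Given a training set $\{(x^{(j)},y^{(j)}):j=1,\dots,n\}$, we put $\rho_j\coloneqq\rho(x^{(j)})$. A \emph{loss} is a convex real-analytic function $\Phi$ on the Hermitian matrices. The main example is the quadratic loss
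\begin{equation}\label{eq:quad}
\Phi(X)=\frac1{2n}\sum_{j=1}^n\big(\tr[\rho_jX]-y^{(j)}\big)^2 .
\end{equation}
The logistic loss is another example.

\subsection{Quantum neural networks}

Let $\cG_1,\dots,\cG_d$ be Pauli strings, let $V_1,\dots,V_d$ be fixed unitaries, and let $\cO$ be an observable with $\|\cO\|\le1$. We set
\[
U_k(\theta)\coloneqq e^{-\ii\theta_k\cG_k/2}V_k\cdots e^{-\ii\theta_1\cG_1/2}V_1,\qquad U_0\coloneqq I,
\]
and
\[
M(\theta)\coloneqq U_d(\theta)^\dagger\cO\,U_d(\theta),\qquad f(\theta,x)\coloneqq\tr[\rho(x)M(\theta)].
\]
The map $M$ is analytic on the torus $\T^d$ of period $2\pi$. This is the model of \cite{MH,MPD}, with Pauli generators and with the input entering in the first layer. All experts share the gates $V_k$. The cost of the mixture is
\[
\cL(\Theta)\coloneqq\Phi\big(\Mb(\Theta)\big),\qquad\Mb(\Theta)\coloneqq\frac1N\sum_{i=1}^NM(\theta^i).
\]

Let $\cR\coloneqq\{U^\dagger\cO U:U\in\mathrm U(D)\}$, and let $\cK$ be its convex hull. The set $\cK$ contains the observables of all finite and infinite mixtures that measure $\cO$. We call $\cO$ \emph{binary} if $\cO^2=I$ and the eigenvalue $+1$ has multiplicity $pD$ with $0<p<1$. In that case, diagonalizing $X$ shows that
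\[
\cK=\{X=X^\dagger:\|X\|\le1,\ \tr X=\tr\cO\}.
\]
For binary $\cO$ we put $\omega\coloneqq2p-1$ and
\[
\cK_\lambda\coloneqq\{\omega I+\lambda(X-\omega I):X\in\cK\},\qquad0\le\lambda\le1 .
\]
For a Pauli string, $p=1/2$ and $\cK_\lambda=\{X\in\fh:\|X\|\le\lambda\}$.

\subsection{Gradient flow and second-order critical points}

The parameters evolve by
\begin{equation}\label{eq:flow}
\frac{\de\Theta_t}{\de t}=-N\nabla\cL(\Theta_t),\qquad\Theta_0\sim\mathrm{unif}\big((\T^d)^N\big).
\end{equation}
A \emph{second-order critical point} is a point where the gradient vanishes and the Hessian is positive semidefinite.

\begin{lem}\label{lem:limit}
Almost surely, $\Theta_t$ converges to a second-order critical point $\Theta_\infty$ of $\cL$.
\end{lem}

\begin{proof}
Every trajectory of an analytic gradient flow on a compact manifold converges to a critical point \cite{Loj}. For a diffeomorphism, the initial points attracted to a fixed point whose differential has an eigenvalue of modulus larger than one form a null set, even if such fixed points are not isolated \cite[Theorem~2]{Lee}. We apply this to the time-one map of \eqref{eq:flow}, whose differential at a critical point is $\exp(-N\nabla^2\cL)$.
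\end{proof}

\subsection{The geometric setup}

For $\theta\in\T^d$ and $a\in\R^d$, define
\[
w_k\coloneqq U_k^\dagger\cG_kU_k=U_{k-1}^\dagger V_k^\dagger\cG_kV_kU_{k-1},
\]
\[
J_\theta a\coloneqq\sum_ka_kw_k,\qquad B_\theta(a)\coloneqq\sum_{k<l}a_ka_l\,\ii[w_k,w_l].
\]
All three belong to $\fh$. We have $U_d(\theta+a)=U_d(\theta)e^{-\ii a_dw_d/2}\cdots e^{-\ii a_1w_1/2}$, so the Baker--Campbell--Hausdorff formula gives
\begin{equation}\label{eq:bch}
M(\theta+a)=e^{\ii Y/2}M(\theta)e^{-\ii Y/2},\qquad Y=J_\theta a+\tfrac14B_\theta(a)+O(|a|^3)\in\fh .
\end{equation}
We do not assume that $J_\theta$ is onto. The following weaker property is enough.

\begin{defn}
The circuit has \emph{defect at most $c$} if, for every $\theta\in\T^d$:
\begin{itemize}
\item[(D1)] $\ran J_\theta$ has codimension at most $c$ in $\fh$;
\item[(D2)] for every nonzero $\Xi\in\fh$ orthogonal to $\ran J_\theta$, there is $a\in\ker J_\theta$ with $\langle\Xi,B_\theta(a)\rangle<0$.
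\end{itemize}
\end{defn}

This property does not involve the observable, the data or the number of experts.

\subsection{Random frozen gates}

Put $\kappa\coloneqq600$. A probability measure $\nu$ on $\mathrm U(D)$ is \emph{scrambling} if
\begin{equation}\label{eq:design}
\Big|\E_{\nu}\big[(V^\dagger)^{\otimes\kappa}XV^{\otimes\kappa}\big]-\E_{\rm Haar}\big[(V^\dagger)^{\otimes\kappa}XV^{\otimes\kappa}\big]\Big|\le D^{-2\kappa}|X|
\end{equation}
for every operator $X$ on $(\C^D)^{\otimes\kappa}$. The Haar measure is scrambling, and it gives the ansatz of \cite{YCCW,YCW}.

Local circuits give a second example. For one layer of the parallel random circuit of \cite{BHH}, made of Haar-random gates on neighbouring qubits of a line, \eqref{eq:design} holds with $D^{-2\kappa}$ replaced by a constant smaller than one and independent of $m$. These constants multiply under composition. Hence such circuits are scrambling at depth $Cm$, for an absolute constant $C$.

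\section{Global convergence for mixtures of quantum experts}\label{sec:main}

Let $A\coloneqq-\nabla\Phi(\Mb)$. By convexity, $\Mb$ minimizes $\Phi$ over $\cK$ exactly when every expert maximizes $\tr[AM]$ over $\cR$. An expert that fails to do so may be unable to improve on its own, because moving it disturbs the outputs that are already fitted. We will show that, unless the total failure is small, several experts can move together so that these disturbances cancel.

\subsection{Our main results}

\begin{thm}\label{thm:main}
Suppose that the circuit has defect at most $c$. Let $N\ge1$ and let $\Phi$ be a loss. The following statements hold at every second-order critical point $\Theta$ of $\cL$. In particular, they hold almost surely for $\Theta=\Theta_\infty$.
\begin{itemize}
\item[a.] If $\cO$ is binary, then $\cL(\Theta)\le\min_{\cK_\lambda}\Phi$ whenever
\begin{equation}\label{eq:lam1}
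0\le\lambda\le1-\frac1{p(1-p)}\Big(\frac1N+\frac c{2D}\Big).
\end{equation}
If $c\le1$, the same inequality also holds whenever
\begin{equation}\label{eq:lam2}
0\le\lambda\le1-\frac2{p(1-p)N}.
\end{equation}
\item[b.] If $c\le1$, $\cO$ is arbitrary and $\Phi$ is the quadratic loss, then $\cL(\Theta)\le\min_\cK\Phi+2/N$.
\end{itemize}
\end{thm}

Random circuits satisfy the hypothesis.

\begin{prop}\label{prop:random}
There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$ and $d\ge6D^2$, and let $V_1,\dots,V_d$ be independent with a scrambling law $\nu$. With probability at least $1-D^{-D^2}$, the circuit has defect at most $\sqrt D$. If $\nu$ is also absolutely continuous with respect to the Haar measure, then with the same probability the defect is at most $1$.
\end{prop}

Theorem~\ref{thm:inf1} follows by taking $p=1/2$. For realizable labels we obtain the following.

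\begin{cor}\label{cor:fit}
Let $\cO$ be a Pauli string, and let $\Phi$ be the quadratic loss with labels $y^{(j)}=\tr[\rho_jX]$, where $X\in\cK$.
\begin{itemize}
\item[a.] If the defect is at most $\sqrt D$ and \eqref{eq:factor} holds, then $\cL(\Theta_t)\to0$ almost surely. For Lebesgue-almost every such $X$, the convergence is exponential. This applies to $N=5$, $m\ge12$ and $\|X\|\le1/6$.
\item[b.] If the defect is at most $1$ and $N\ge8$, then almost surely
\[
\Big(\frac1n\sum_{j=1}^n\big(F_N(\Theta_\infty,x^{(j)})-y^{(j)}\big)^2\Big)^{1/2}\le\frac8N .
\]
\end{itemize}
\end{cor}

By item b, the final error on realizable training data is smaller than the scale $N^{-1/2}$ of the fluctuations considered in \cite{MH}. We now state the converse to Theorem~\ref{thm:main}.

\begin{thm}\label{thm:trap}
Let $N\ge1$ and $\sqrt{\max\{0,1-4/N\}}<\lambda\le1$. For all sufficiently large $m$ and every Pauli string $\cO$, there are $R\in\cR$ and a finite training set of pure states, with labels $y^{(j)}=\lambda\tr[\rho_jR]$, such that the following holds for the quadratic loss. For every circuit with $M(\T^d)=\cR$,
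\[
\mathbb P\Big(\lim_{t\to\infty}\cL(\Theta_t)>0\Big)>0 .
\]
If $N\ge2$, then nevertheless $\min\cL=0$.
\end{thm}

Every circuit satisfying (D2) has $M(\T^d)=\cR$, by Lemma~\ref{lem:transfer} below.

\begin{rem}
The hypotheses on depth and measurement cannot be dropped. Fitting every $X\in\cK_\lambda$, with $\lambda>0$, on a tomographically complete training set requires $Nd\ge D^2-1$ by Sard's theorem. So for five experts the depth $6D^2$ is optimal up to a constant factor. Moreover, $N$ projections of rank $pD$ can sum to a positive multiple of $I$ only if $N\ge1/p$. So the order of the dependence on $p$ in \eqref{eq:lam1} is correct, and a measurement of rank one needs at least $2^m$ experts.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Optimality conditions}

We write $M_i\coloneqq M(\theta^i)$.

\begin{lem}\label{lem:transfer}
Assume (D2). Let $g$ be a function on $\cR^N$ that is smooth near $(M_1,\dots,M_N)$, and let $\Theta$ be a second-order critical point of $g(M(\theta^1),\dots,M(\theta^N))$. For $Y_i\in\fh$, put
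\[
\ell(Y_1,\dots,Y_N)\coloneqq g\big((e^{\ii Y_i/2}M_ie^{-\ii Y_i/2})_{i}\big).
\]
Then $\nabla\ell(0)=0$, and $\nabla^2\ell(0)\ge0$ on $\prod_i\ran J_{\theta^i}$. Moreover, $M(\T^d)=\cR$.
\end{lem}

\begin{proof}
Let $\Xi\coloneqq\nabla_{Y_i}\ell(0)$. By \eqref{eq:bch}, $\Xi$ is orthogonal to $\ran J_{\theta^i}$. If $\Xi\ne0$, take $a$ as in (D2). The second derivative of the cost along $\theta^i+ta$ is then $\frac12\langle\Xi,B_{\theta^i}(a)\rangle<0$, which is impossible. Thus $\nabla\ell(0)=0$, and the chain rule gives the claim on the Hessian.

Suppose that the compact set $M(\T^d)$ is not the whole connected manifold $\cR$. Fix a Riemannian metric on $\cR$. Choose $M_*$ outside $M(\T^d)$, at a distance from it smaller than the injectivity radius. At a point of $M(\T^d)$ nearest to $M_*$, the function $g=\mathrm{dist}(\cdot,M_*)^2$ is smooth and has nonzero gradient. This contradicts the first part with $N=1$.
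\end{proof}

Now let $\Theta$ be a second-order critical point of $\cL$, and let $A\coloneqq-\nabla\Phi(\Mb)$. Put $\fs_i\coloneqq\ii\ran J_{\theta^i}$, a subspace of $\mathfrak{su}(D)$ of real codimension at most $c$. We differentiate along $e^{t\xi_i}M_ie^{-t\xi_i}$ and use
\[
\tr(A[\xi,M])=\tr(\xi[M,A]),\qquad\tr(A[\xi,[\xi,M]])=-\tr([\xi,A][\xi,M]).
\]
Lemma~\ref{lem:transfer} then gives
\begin{equation}\label{eq:first}
[A,M_i]=0\qquad\text{for all }i,
\end{equation}
and, for all $\xi_i\in\fs_i$,
\begin{equation}\label{eq:second}
\frac1N\sum_{i}\tr\big([\xi_i,A][\xi_i,M_i]\big)+\nabla^2\Phi(\Mb)[\Delta,\Delta]\ge0,\qquad\Delta\coloneqq\frac1N\sum_i[\xi_i,M_i].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

The next lemma uses \eqref{eq:second} only when $\Delta=0$. This is why the curvature of the loss, and with it the data, does not enter the result.

\begin{lem}\label{lem:key}
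Let $\cO$ be binary, and let $\lambda$ be as in item a of Theorem~\ref{thm:main}. Let $Q\ne0,I$ be the spectral projection of $A$ onto the eigenvalues above some level. Then
\begin{equation}\label{eq:key}
\tr[Q(\Mb-\omega I)]\ge\lambda\max_{X\in\cK}\tr[Q(X-\omega I)].
\end{equation}
\end{lem}

\begin{proof}
Let $v$ be the rank of $Q$. The substitution
\[
(\cO,M_i,A,Q,p)\longmapsto(-\cO,-M_i,-A,I-Q,1-p)
\]
preserves \eqref{eq:first}, the case $\Delta=0$ of \eqref{eq:second}, and both sides of \eqref{eq:key}. We may therefore assume $s\coloneqq pD-v\ge0$. The maximum in \eqref{eq:key} is then $2(1-p)v$.

By \eqref{eq:first}, we can write $A=A^+\oplus A^-$ and $M_i=M_i^+\oplus M_i^-$ on $\ran Q\oplus\ker Q$. Let $k_i$ be the multiplicity of $-1$ in $M_i^+$. Then $\tr[QM_i]=v-2k_i$, and $+1$ has multiplicity $k_i+s$ in $M_i^-$. So we must prove that
\begin{equation}\label{eq:goal}
\frac1N\sum_ik_i\le(1-\lambda)(1-p)v .
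\end{equation}
Let $\cI\coloneqq\{i:k_i\ge1\}$, which we may assume to be nonempty. Let $b$ be its cardinality, and let $k\ge1$ be the mean of $k_i$ over $\cI$.

\smallskip
\emph{Step 1: the second variation.} On the complex Hilbert space of linear maps $X:\ker Q\to\ran Q$, define the self-adjoint operators
\[
\Lambda X\coloneqq A^+X-XA^-,\qquad T_iX\coloneqq\tfrac12\big(M_i^+X-XM_i^-\big).
\]
The choice of $Q$ makes $\Lambda$ positive definite, and $\Lambda$ commutes with every $T_i$ by \eqref{eq:first}. The eigenvalues of $T_i$ lie in $\{-1,0,1\}$. The eigenspace $\mathcal N_i$ of $-1$ has complex dimension $n_i=k_i(k_i+s)$.

For $\xi=X-X^\dagger$, the commutators $[\xi,A]$ and $[\xi,M_i]$ are Hermitian and block off-diagonal. Their upper blocks are $-\Lambda X$ and $-2T_iX$. Hence
\begin{equation}\label{eq:form}
\tr\big([\xi,A][\xi,M_i]\big)=4\langle\Lambda X,T_iX\rangle .
\end{equation}

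\smallskip
\emph{Step 2: descent directions that do not move the mixture.} Let $T\coloneqq\sum_{i\in\cI}T_i$. Let $\mathcal P$ be the span of its eigenvectors with positive eigenvalue, and let $\iota$ be the codimension of $\mathcal P$. The tuples $u=(u_i)_{i\in\cI}$ with
\[
u_i\in\mathcal N_i,\qquad\sum_{i\in\cI}u_i\in\mathcal P
\]
form a complex vector space of dimension at least $\sum_\cI n_i-\iota$. For such a tuple, let $Z\in\mathcal P$ solve $TZ=\sum_\cI u_i$. Put
\[
X_i\coloneqq\Lambda^{-1/2}(u_i+Z),\qquad\xi_i\coloneqq X_i-X_i^\dagger\qquad(i\in\cI),
\]
and $\xi_i\coloneqq0$ for $i\notin\cI$. Since $T_iu_i=-u_i$, we have $\sum_\cI T_iX_i=0$, and so $\Delta=0$. Furthermore,
\[
\sum_{i\in\cI}\langle\Lambda X_i,T_iX_i\rangle=\sum_{i\in\cI}\langle u_i+Z,T_i(u_i+Z)\rangle=-\sum_{i\in\cI}|u_i|^2-\langle Z,TZ\rangle,
\]
which is negative if $u\ne0$. By \eqref{eq:second} and \eqref{eq:form}, no nonzero $u$ can satisfy $\xi_i\in\fs_i$ for all $i\in\cI$. These are at most $cb$ real linear conditions on $u$. Therefore
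\begin{equation}\label{eq:count}
\sum_{i\in\cI}n_i\le\iota+\frac{cb}2 .
\end{equation}

\smallskip
\emph{Step 3: the bound on $\iota$.} We have $\tr M_i^+=v-2k_i$ and $\tr M_i^-=2(k_i+s)-(D-v)$. It follows that $\tr(1-T_i)=Dk_i+vs$. The operator $1-T/b$ is positive semidefinite, and $\iota$ of its eigenvalues are at least $1$. Hence $\iota\le Dk+vs$. Also $\iota\le v(D-v)$, the dimension of the whole space. We claim that
\begin{equation}\label{eq:iota}
\iota\le\frac vp\,(k+s).
\end{equation}
If $k\le(1-p)v$, this follows from the first bound, because
\[
\frac vp(k+s)-(Dk+vs)=\frac sp\big((1-p)v-k\big)\ge0 .
\]
If $k\ge(1-p)v$, it follows from the second bound, because then $k+s\ge p(D-v)$.

\smallskip
\emph{Step 4: conclusion.} Jensen's inequality gives $\sum_\cI n_i\ge bk(k+s)$. Also $v(k+s)\ge v+s=pD$. Dividing \eqref{eq:count} by $k+s$ and using \eqref{eq:iota}, we get
\[
\sum_ik_i=bk\le\frac vp+\frac{cb}{2(k+s)}\le\frac vp\Big(1+\frac{cN}{2D}\Big).
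\]
This proves \eqref{eq:goal} under \eqref{eq:lam1}. If $c\le1$, then $cb\le\sum_\cI n_i$, so \eqref{eq:count} gives $\sum_\cI n_i\le2\iota$. Hence $bk\le2v/p$, which proves \eqref{eq:goal} under \eqref{eq:lam2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Item a.} Let $X\in\cK_\lambda$. By Lemma~\ref{lem:key}, $\tr[Q(X-\Mb)]\le0$ for every projection $Q$ considered there. The matrix $A$ is a multiple of $I$ plus a nonnegative combination of these projections, and $\tr(X-\Mb)=0$. By convexity,
\[
\Phi(X)\ge\Phi(\Mb)-\tr[A(X-\Mb)]\ge\Phi(\Mb).
\]

\emph{Item b.} Fix $i$. Choose an orthonormal basis $(e_j)$ with $Ae_j=\alpha_je_j$ and $M_ie_j=\mu_je_j$. Let $P_t$ be the spectral projection of $M_i$ onto $(t,1]$, so that $M_i=-I+\int_{-1}^1P_t\,\de t$. Put
\[
g(t)\coloneqq\max_{U}\tr[AU^\dagger P_tU]-\tr[AP_t].
\]
The maximum is the sum of the $\tr P_t$ largest eigenvalues of $A$. Hence $g(t)=\sum(\alpha_j-\alpha_l)$, where the sum runs over disjoint pairs $(j,l)$ with $\mu_j\le t<\mu_l$ and $\alpha_j\ge\alpha_l$. Summing over the same pairs, let
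\[
\xi\coloneqq\sum\frac{z\,e_je_l^\dagger-\bar z\,e_le_j^\dagger}{\mu_l-\mu_j},\qquad z\in\C .
\]
Since $c\le1$, we can choose $|z|=1$ with $\xi\in\fs_i$. Then $\|[\xi,M_i]\|\le1$, and
\[
\tr\big([\xi,A][\xi,M_i]\big)=-2\sum\frac{\alpha_j-\alpha_l}{\mu_l-\mu_j}\le-g(t).
\]
The quadratic loss satisfies $\nabla^2\Phi[\Delta,\Delta]\le\|\Delta\|^2$. Moving only the $i$-th expert in \eqref{eq:second}, we find $g(t)\le1/N$. Integrating in $t$ gives $\tr[A(X-M_i)]\le2/N$ for all $X\in\cR$, and hence for all $X\in\cK$. We average over $i$ and use convexity as in item a.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fit}]
In item a, Theorem~\ref{thm:main} gives $\cL(\Theta_\infty)\le\Phi(X)=0$. Let $\mathcal Y\subset\R^n$ be the image of $\fh$ under $X\mapsto(\tr[\rho_jX])_j$. The vector of outputs is a smooth map $F:(\T^d)^N\to\mathcal Y$. By Sard's theorem, the label vector $y$ is a regular value of $F$ for almost every $X$. In that case $\de F$ is onto $\mathcal Y$ near $\Theta_\infty$. Since $F-y\in\mathcal Y$, we have $|\nabla\cL|^2\ge C\cL$ there for some $C>0$, and $\cL(\Theta_t)$ decays exponentially. The last assertion follows from $\frac15-\frac1{32}>\frac16$.

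For item b, use $\cL(\Theta_\infty)\le\Phi((1-8/N)X)\le\frac12(8/N)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trap}}

Call $\alpha>0$ \emph{admissible} if, on some finite-dimensional Hilbert space, $\alpha I$ is a sum of $N$ orthogonal projections of equal rank. The recursion in the next proof is that of \cite{KRS}.

\begin{lem}\label{lem:krs}
For $\lambda$ as in Theorem~\ref{thm:trap}, there are admissible $\alpha\le\beta$ with
\[
\alpha\beta=N,\qquad\alpha+\beta>N,\qquad1-2\alpha/N<\lambda .
\]
\end{lem}

\begin{proof}
The numbers $1$ and $N$ are admissible. If $\alpha<N$ is admissible, so is $N-\alpha$, by passing to complementary projections.

If $\alpha>1$ is admissible, so is $\alpha/(\alpha-1)$. Indeed, write the projections as $\sigma_i\sigma_i^\dagger$, with isometries $\sigma_i$. The block row $\alpha^{-1/2}(\sigma_1,\dots,\sigma_N)$ has orthonormal rows. Complete it to a unitary matrix by a block row $(\tau_1,\dots,\tau_N)$. Then $\tau_i^\dagger\tau_i=(1-1/\alpha)I$ and $\sum_i\tau_i\tau_i^\dagger=I$. So the matrices $\frac\alpha{\alpha-1}\tau_i\tau_i^\dagger$ are the required projections.

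For $N=1,2$ take $(\alpha,\beta)=(1,N)$, and for $N=3$ take $(3/2,2)$. For $N\ge4$, start from $(1,N)$ and iterate
\[
(\alpha,\beta)\longmapsto(\alpha',\beta')\coloneqq\Big(\frac{N-\alpha}{N-\alpha-1},\ N-\frac\beta{\beta-1}\Big).
\]
Let $\alpha_*\coloneqq\frac N2(1-\sqrt{1-4/N})\in(1,2]$ be the smaller root of $\alpha^2-N\alpha+N$. On $[1,\alpha_*]$ the map $\alpha\mapsto\alpha'$ is strictly increasing, and
\[
\alpha'-\alpha=\frac{\alpha^2-N\alpha+N}{N-\alpha-1}.
\]
So the iterates of $\alpha$ increase strictly to $\alpha_*$. The iteration preserves admissibility and the relation $\alpha\beta=N$. Moreover, $\alpha<\alpha_*$ gives $\alpha+N/\alpha>N$. Since $1-2\alpha_*/N=\sqrt{1-4/N}$, a sufficiently late iterate has all the required properties.
\end{proof}

Let $v\coloneqq D/2$. By taking direct sums, we can realize both $\alpha$ and $\beta$ with projections of the same rank $k$, for every multiple $k$ of a fixed integer. Take the largest such $k$ with $\beta k\le v$. Then $k/v\to\alpha/N$ as $m\to\infty$, so for large $m$
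\begin{equation}\label{eq:gap}
v-2k<\lambda v .
\end{equation}
Split $\C^D$ into orthogonal subspaces $\cH_1,\cH_2,\cH_3,\cH_4$ of dimensions $v-\alpha k$, $\beta k$, $\alpha k$ and $v-\beta k$. Choose projections of rank $k$, namely $F_i$ on $\cH_2$ with $\sum_iF_i=\alpha I$ and $E_i$ on $\cH_3$ with $\sum_iE_i=\beta I$, and extend them by zero. Let $Q$ be the projection onto $\cH_1\oplus\cH_3$, and set
\[
R\coloneqq2Q-I\in\cR,\qquad M_i^0\coloneqq R-2E_i+2F_i\in\cR .
\]

\begin{lem}\label{lem:schubert}
For all subspaces $W_1,\dots,W_N\subset\C^D$ of dimension $v$, there is a subspace $S$ of dimension $v$ such that
\[
\cH_1\subset S\subset\cH_1\oplus\cH_2\oplus\cH_3,\qquad\dim(S\cap W_i)\ge k\quad\text{for all }i .
\]
\end{lem}

\begin{proof}
The tuples $(W_i)$ for which $S$ exists form the projection of a projective algebraic set. They are therefore Zariski closed in a product of Grassmannians, which is irreducible. So it is enough to find $S$ for all $(W_i)$ in a Euclidean neighbourhood of $W_i^0\coloneqq\ker(M_i^0+I)$.

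We look for $S=(I+Z)\ran Q$, where $Z:\cH_3\to\cH_2$ is extended by zero. Let $\pi_i$ be the projection onto $(W_i^0)^\perp$ along $W_i$. Then $\dim(S\cap W_i)$ is the nullity of
\[
\pi_i(I+Z):\ \ran(Q-E_i)\oplus\ran E_i\longrightarrow\ran(Q-E_i)\oplus\ran F_i .
\]
For $W_i=W_i^0$, this map has the block form
\[
\begin{pmatrix}I&0\\ F_iZ(Q-E_i)&F_iZE_i\end{pmatrix}.
\]
For $(Z,W_i)$ near $(0,W_i^0)$, its nullity is $k$ exactly when the $k\times k$ Schur complement of the upper left block vanishes. This complement is holomorphic in $(Z,W_i)$ and equals $F_iZE_i$ when $W_i=W_i^0$.

By the implicit function theorem, it remains to check that $Z\mapsto(F_iZE_i)_i$ is bijective. Its domain and target both have dimension $\alpha\beta k^2=Nk^2$. It is injective because
\[
\sum_i|F_iZE_i|^2-\sum_i|(I-F_i)Z(I-E_i)|^2=(\alpha+\beta-N)|Z|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
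Let $\mathcal A$ be the compact set of averages of $N$ elements of $\cR$. Put
\[
X_0\coloneqq\frac1N\sum_iM_i^0\in\mathcal A,\qquad X_1\coloneqq\lambda R,\qquad X_t\coloneqq(1-t)X_0+tX_1 .
\]

\emph{The segment leaves $\mathcal A$.} The matrix $X_t$ is a scalar on each $\cH_j$. At $t=0$, its values on $\cH_2$ and $\cH_3$ are $2\alpha/N-1>1-2\beta/N$. Fix $t\in(0,1)$ so small that the value on $\cH_2$ is still the larger one.

Suppose that $X_t=\frac1N\sum_iM_i$ with $M_i\in\cR$. Apply Lemma~\ref{lem:schubert} to $W_i=\ker(M_i+I)$, and let $\Pi$ be the orthogonal projection onto $S$. Then $\tr[\Pi M_i]\le v-2k$ for each $i$. On the other hand, $S$ is the sum of $\cH_1$ and a subspace of $\cH_2\oplus\cH_3$ of dimension $\dim\cH_3$. By the choice of $t$ and \eqref{eq:gap},
\[
\tr[\Pi X_t]\ge\tr[QX_t]=(1-t)(v-2k)+t\lambda v>v-2k .
\]
This is a contradiction, so $X_t\notin\mathcal A$.

\smallskip
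\emph{The training set.} The matrix $C\coloneqq X_1-X_0$ is traceless and nonzero, hence indefinite. Let $Y$ be a Hermitian matrix with $\langle\psi,Y\psi\rangle=0$ whenever $\langle\psi,C\psi\rangle=0$. We claim that $Y\in\R C$. Indeed, the numerical range of $C+\ii Y$ is convex, has points on both sides of the imaginary axis, and meets that axis only at $0$. So it lies on a non-vertical line through $0$.

We can therefore choose finitely many unit vectors $\psi_1,\dots,\psi_L$ with $\langle\psi_l,C\psi_l\rangle=0$ such that
\[
\Psi(X)\coloneqq\sum_{l=1}^L\langle\psi_l,(X-X_1)\psi_l\rangle^2
\]
vanishes exactly on the line $X_1+\R C$. Choose also a unit vector $\psi_0$ with $\gamma\coloneqq\langle\psi_0,C\psi_0\rangle\ne0$, and put
\[
\sigma(X)\coloneqq\gamma^{-1}\langle\psi_0,(X_1-X)\psi_0\rangle .
\]
The only point of the line with $\sigma=1-t$ is $X_t$. Hence $\Psi\ge\varepsilon$, for some $\varepsilon>0$, on the compact set $\{X\in\mathcal A:\sigma(X)=1-t\}$.

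Fix an integer $q\ge2\gamma^2/\varepsilon$. Let the training set contain $\psi_0$ once and each of $\psi_1,\dots,\psi_L$ exactly $q$ times, with labels given by $X_1$. Then $2n\Phi=\gamma^2\sigma^2+q\Psi$. Consider the open set
\[
\Omega\coloneqq\big\{\Theta:\ \sigma(\Mb(\Theta))>1-t,\ \ 2n\cL(\Theta)<2\gamma^2\big\}.
\]
It contains every $\Theta$ with $\Mb(\Theta)=X_0$, and such a $\Theta$ exists because $M(\T^d)=\cR$. The loss does not increase along the flow, and $2n\cL\ge2\gamma^2$ wherever $\sigma=1-t$. So $\Omega$ is forward invariant. On $\Omega$ we have $2n\cL\ge\gamma^2(1-t)^2$, which proves the first claim.

Finally, let $N\ge2$. Choose $R'\in\cR$ that anticommutes with $R$, and angles $\phi_i$ with $\frac1N\sum_ie^{\ii\phi_i}=\lambda$. The matrices $R\cos\phi_i+R'\sin\phi_i$ lie in $\cR$ and have average $X_1$. Hence $\min\cL=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:random}}

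Throughout this subsection, $D$ is sufficiently large and $C$ denotes absolute constants.

\begin{lem}\label{lem:conc}
Let $\cG$ be a Pauli string, let $V$ have a scrambling law, and put $w\coloneqq V^\dagger\cG V$. Let $q$ be a quadratic form on $\fh$ with $0\le q\le|\cdot|^2$ and $\tr q\ge\sqrt D$, and put $e(q)\coloneqq\frac D{D^2-1}\tr q$. Then
\[
\mathbb P\big(|q(w)-e(q)|>e(q)/10\big)\le D^{-65}.
\]
\end{lem}

\begin{proof}
Write $e=e(q)\ge D^{-1/2}$, and suppose first that $V$ is Haar distributed. Conjugation acts irreducibly on $\fh$ and $|w|^2=D$, so $\E q(w)=e$. The function $h\coloneqq\sqrt{q(w)}$ is $2$-Lipschitz in $V$ for the Hilbert--Schmidt distance. Concentration on the unitary group \cite[Theorem~5.17]{Mec} gives $\mathbb P(|h-\E h|>u)\le2\exp(-Du^2/C)$.

Since $|\E h-\sqrt e|\le\|h-\E h\|_{L^2}$, we obtain $\|h/\sqrt e-1\|_{L^\kappa}\le CD^{-1/4}$. By the Cauchy--Schwarz inequality,
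\[
\E\big(q(w)/e-1\big)^{\kappa/2}\le CD^{-\kappa/8}=CD^{-75}.
\]
We can write $q(w)/e-1=\langle\mathsf Q,w\otimes w\rangle$, where $\mathsf Q\in\fh\otimes\fh$ represents the form $q/e-|\cdot|^2/D$ and satisfies $|\mathsf Q|\le D^{3/2}$. By \eqref{eq:design}, passing to a scrambling law changes the last expectation by at most $D^{3\kappa/4}D^{-2\kappa}D^{\kappa/2}\le D^{-75}$. The exponent $\kappa/2$ is even, so Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Properties (D1) and (D2) persist when gates are appended, so we take $d=6D^2$.

For fixed $\theta$, we reveal $V_1,V_2,\dots$ in order. Conjugation by $U_{k-1}$ is an isometry of $\fh$. Hence Lemma~\ref{lem:conc} applies conditionally to $w_k$, for any form determined by $V_1,\dots,V_{k-1}$. In Steps 1 and 2 we declare each index bad on an event of conditional probability at most $3D^{-65}$. In either step, the probability of having $D^2$ or more bad indices is at most
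\[
\epsilon\coloneqq2^d(3D^{-65})^{D^2}=(192D^{-65})^{D^2}.
\]
Outside this event there are at least $5D^2$ good indices.

\smallskip
\emph{Step 1: the rank at a fixed $\theta$.} Let $\Sigma_k\coloneqq\sum_{l\le k}w_l\langle w_l,\cdot\rangle$, an operator on $\fh$, and let $\eta\coloneqq D^{-2}$. Let $\Pi_k$ be the spectral projection of $\Sigma_{k-1}$ onto $[0,\eta]$. Call $k$ bad if $\Pi_k$ has rank at least $\sqrt D$ and $|\Pi_kw_k|^2<0.9\,D^{-1/2}$.

Suppose that $\Sigma_d$ has at least $\sqrt D$ eigenvalues in $[0,\eta]$. Then so does every $\Sigma_k$. The ratio
\[
\frac{\det(\eta+\Sigma_k)}{\det(\eta+\Sigma_{k-1})}=1+\langle w_k,(\eta+\Sigma_{k-1})^{-1}w_k\rangle
\]
is always at least $1$, and it is at least $D^{3/2}/3$ at each good index. But $\|\Sigma_d\|\le dD$, so $\det(1+\Sigma_d/\eta)\le(7D^5)^{D^2}$. This is incompatible with $5D^2$ good indices. Thus, with probability at least $1-\epsilon$,
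\begin{equation}\label{eq:rank}
\Sigma_d\text{ has fewer than }\sqrt D\text{ eigenvalues in }[0,\eta].
\end{equation}

\smallskip
\emph{Step 2: the index at a fixed pair $(\theta,\Xi)$.} Let $\Xi\in\fh$ have eigenvalues $\chi_1\ge\dots\ge\chi_D$ with $\chi_1-\chi_D=1$. In an eigenbasis of $\Xi$, define
\[
\zeta(w)\coloneqq\Big(\sqrt{2(\chi_r-\chi_s)}\,w_{rs}\Big)_{r<s},\qquad\zeta_k\coloneqq\zeta(w_k).
\]
A direct computation gives $\langle\Xi,\ii[w_k,w_l]\rangle=\im\langle\zeta_k,\zeta_l\rangle$. Define real symmetric $d\times d$ matrices $H$ and $P$ by
\[
H_{kl}\coloneqq\im\langle\zeta_k,\zeta_l\rangle,\qquad P_{kl}\coloneqq\re\langle\zeta_k,\zeta_l\rangle\qquad(k\le l).
\]
Then $\langle\Xi,B_\theta(a)\rangle=\frac12a^{\mathsf T}Ha$. The matrix $P$ is positive semidefinite, with rank less than $D^2$. Put $\tau\coloneqq1/100$, $\sigma\coloneqq\tau/(2d)$ and
\[
Z\coloneqq(\tau+\ii\sigma)I+H+\ii P .
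\]

Consider any complex symmetric matrix $Z$ with positive definite imaginary part. Its leading blocks $Z_l$ are invertible. Each pivot $z_l\coloneqq\det Z_l/\det Z_{l-1}$ equals $y^\dagger Z_ly$ for some $y\ne0$, so $\arg z_l\in(0,\pi)$. The sum $\Upsilon(Z)\coloneqq\sum_l\arg z_l$ is a continuous branch of $\arg\det Z$ on the convex set of such matrices. A real orthogonal change of basis fixes $\ii I$ and preserves determinants. Hence it leaves $\Upsilon$ unchanged.

We first bound $\Upsilon$ from below. For $k<l$ we have $Z_{kl}=\ii\langle\zeta_l,\zeta_k\rangle$, so
\[
z_l=\tau+\ii\sigma+\ii|\zeta_l|^2+\Gamma_l(\zeta_l),\qquad\Gamma_l(\zeta)\coloneqq\sum_{j,k<l}(Z_{l-1}^{-1})_{jk}\langle\zeta,\zeta_j\rangle\langle\zeta,\zeta_k\rangle .
\]
This expression has positive imaginary part for every vector in place of $\zeta_l$. Multiplying that vector by large complex scalars shows that $|\Gamma_l(\zeta)|\le|\zeta|^2$. Therefore the quadratic forms
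\[
q_0(w)\coloneqq|\zeta(w)|^2,\qquad q_1\coloneqq\tfrac12(q_0+\re\Gamma_l\circ\zeta),\qquad q_2\coloneqq\tfrac12(q_0+\im\Gamma_l\circ\zeta)
\]
lie between $0$ and $|\cdot|^2$. They are determined by $V_1,\dots,V_{l-1}$. The isometry of $\fh$ that multiplies each $w_{rs}$, $r<s$, by $\ii$ changes the sign of $\Gamma_l\circ\zeta$. So
\[
\tr q_1=\tr q_2=\tfrac12\tr q_0=\sum_{r<s}(\chi_r-\chi_s)\ge D-1 .
\]
Call $l$ bad if $|q_j(w_l)-e(q_j)|>e(q_j)/10$ for some $j\in\{0,1,2\}$. Let $e\coloneqq e(q_0)\ge1$. At a good index, $\im z_l\ge0.9e$ and $|\re z_l|\le\tau+0.2e\le0.21e$. Hence $\arg z_l\ge\pi/2-0.21/0.9>4/3$. With probability at least $1-\epsilon$, we get $\Upsilon(Z)\ge\frac{20}3D^2$.

Now suppose that $H$ has fewer than $D^2$ eigenvalues below $-\tau/2$. Then there is a subspace of $\ker P$, of codimension at most $2D^2$ in $\R^d$, on which $H\ge-\tau/2$. Take an orthonormal basis of $\R^d$ that begins with an eigenbasis of the compression of $H$ to this subspace. The corresponding pivots have argument at most $2\sigma/\tau=1/d$, and the others have argument less than $\pi$. So $\Upsilon(Z)\le2\pi D^2+1<\frac{20}3D^2$. Consequently, with probability at least $1-\epsilon$,
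\begin{equation}\label{eq:index}
H\text{ has at least }D^2\text{ eigenvalues below }-\tau/2 .
\end{equation}

\smallskip
\emph{Step 3: all $\theta$ and $\Xi$.} Let $\delta\coloneqq D^{-8}$. Take a $\delta$-net of $\T^d$ for the maximum distance, with at most $(7/\delta)^d$ points. The quantity $\chi_1-\chi_D$ is a norm on $\fh$ that dominates $\|\cdot\|$. Take a $\delta$-net of its unit sphere, with at most $(3/\delta)^{D^2}$ points. There are at most $D^{63D^2}$ pairs of net points. So \eqref{eq:rank} and \eqref{eq:index} hold at all of them, except with probability at most $2D^{63D^2}\epsilon\le D^{-D^2}$.

We have $\|\partial_{\theta_j}w_k\|\le1$. Moving from a net point to a point at distance at most $\delta$ therefore changes $\Sigma_d$ by at most $2Dd^2\delta<\eta$ in operator norm, and changes $H$ by at most $6Dd^2\delta<\tau/2$. It follows that $(\ran J_\theta)^\perp=\ker\Sigma_d$ has dimension less than $\sqrt D$ for every $\theta$, which is (D1). It also follows that, for every $\theta$ and every $\Xi\ne0$, the form $\langle\Xi,B_\theta(\cdot)\rangle$ is negative definite on a subspace of dimension $D^2>\dim\fh$. This subspace meets $\ker J_\theta$ nontrivially, which gives (D2).

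\smallskip
\emph{Step 4: absolutely continuous laws.} We show that (D1) holds with $c=1$ outside a Haar-null set. Let $\mathcal M$ be the manifold of Hermitian unitaries with trace zero.

Let $\Xi\in\fh$ be nonzero. An element of $\mathcal M$ that commutes with $\Xi$ commutes with a spectral projection of $\Xi$ of some rank $0<r\le D/2$. The elements with $j$ eigenvalues $+1$ on the range of this projection form a product of two Grassmannians. Its real codimension in $\mathcal M$ is
\[
Dr-4j(r-j)\ge r(D-r)\ge3 .
\]

Let $\Xi_1,\Xi_2\in\fh$ be linearly independent. The map $w\mapsto(\langle\Xi_1,w\rangle,\langle\Xi_2,w\rangle)$ is a submersion on $\mathcal M$, except at points that commute with some $\Xi_1\cos\phi+\Xi_2\sin\phi$. These points form a semialgebraic set of codimension at least $2$. Hence the zero set of the map has codimension at least $2$.

For fixed $\theta$, the map $(V_k)_k\mapsto(U_k)_k$ is a diffeomorphism of $\mathrm U(D)^d$. So $(V_k)_k\mapsto(w_k)_k$ is a submersion onto $\mathcal M^d$. Consider the tuples $(\theta,\Xi_1,\Xi_2,V_1,\dots,V_d)$ in which $\Xi_1,\Xi_2$ are linearly independent and orthogonal to every $w_k$. With $e^{\ii\theta_k/2}$ as coordinates, they form a semialgebraic set of dimension at most
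\[
d+2(D^2-1)+dD^2-2d<dD^2 .
\]
Its projection to $\mathrm U(D)^d$ is therefore a null set.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that a mixture of overparametrized quantum experts does not need to be wide in order to be trainable. Consider a Pauli measurement, and the supremum $\lambda_N$ of the factors for which the guarantee of Theorem~\ref{thm:inf1} holds for all large $m$. Then
\[
1-\frac4N\le\lambda_N\le\sqrt{1-\frac4N}\qquad(N\ge5),
\]
while no positive factor works for $N\le4$. For Haar gates, the quadratic loss and any observable, the final loss is within $2/N$ of the minimum of the mean-field energy over all probability measures.

Our experts have exponentially many parameters, as they must if a bounded number of them is to fit all the functions \eqref{eq:linear}. We use exact gradients, so we do not address the measurement cost caused by barren plateaus \cite{McC}. The following questions remain open.
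\begin{itemize}
\item What is the exact value of $\lambda_N$ for $N\ge5$? We expect the upper bound $\sqrt{1-4/N}$ to be correct.
\item How long does training take? Our argument gives no bound on the time spent near saddle points. It also does not cover the mean-field equation of \cite{MPD,MH}, where the limit $N\to\infty$ is taken before $t\to\infty$.
\item How likely are the traps of Theorem~\ref{thm:trap}? We prove only that they have positive probability. Fewer than five experts might still succeed with high probability.
\item Does Lemma~\ref{lem:key} have an analogue for circuits that encode the input in every layer, or for circuits whose dynamical Lie algebra has polynomial dimension?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AS} A.~A. Agrachev and A.~V. Sarychev, \emph{Abnormal sub-Riemannian geodesics: Morse index and rigidity}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 13 (1996), pp.~635--690.

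\bibitem{Ans} E.~R. Anschuetz, \emph{A unified theory of quantum neural network loss landscapes}, arXiv:2408.11901.

\bibitem{BVB} N.~Boumal, V.~Voroninski, and A.~S. Bandeira, \emph{The non-convex Burer--Monteiro approach works on smooth semidefinite programs}, in Advances in Neural Information Processing Systems, 2016.

\bibitem{BHH} F.~G. S.~L. Brand\~ao, A.~W. Harrow, and M.~Horodecki, \emph{Local random quantum circuits are approximate polynomial-designs}, Comm. Math. Phys., 346 (2016), pp.~397--434.

\bibitem{CB} L.~Chizat and F.~Bach, \emph{On the global convergence of gradient descent for over-parameterized models using optimal transport}, in Advances in Neural Information Processing Systems, 2018.

\bibitem{Ful} W.~Fulton, \emph{Eigenvalues, invariant factors, highest weights, and Schubert calculus}, Bull. Amer. Math. Soc., 37 (2000), pp.~209--249.

\bibitem{GD} F.~Girardi and G.~De~Palma, \emph{Trained quantum neural networks are Gaussian processes}, arXiv:2402.08726.

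\bibitem{HR} U.~Helmke and J.~Rosenthal, \emph{Eigenvalue inequalities and Schubert calculus}, Math. Nachr., 171 (1995), pp.~207--225.

\bibitem{KRS} S.~A. Kruglyak, V.~I. Rabanovich, and Yu.~S. Samo\u{\i}lenko, \emph{On sums of projections}, Funct. Anal. Appl., 36 (2002), pp.~182--195.

\bibitem{Lar} M.~Larocca, N.~Ju, D.~Garc\'ia-Mart\'in, P.~J. Coles, and M.~Cerezo, \emph{Theory of overparametrization in quantum neural networks}, arXiv:2109.11676.

\bibitem{Lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht, \emph{First-order methods almost always avoid strict saddle points}, Math. Program., 176 (2019), pp.~311--337.

\bibitem{LKB} E.~Levin, J.~Kileel, and N.~Boumal, \emph{The effect of smooth parametrizations on nonconvex optimization landscapes}, Math. Program., 209 (2025), pp.~63--111.

\bibitem{Loj} S.~{\L}ojasiewicz, \emph{Sur les trajectoires du gradient d'une fonction analytique}, in Seminari di Geometria 1982--1983, Universit\`a di Bologna, 1984, pp.~115--117.

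\bibitem{McC} J.~R. McClean, S.~Boixo, V.~N. Smelyanskiy, R.~Babbush, and H.~Neven, \emph{Barren plateaus in quantum neural network training landscapes}, Nat. Commun., 9 (2018), 4812.

\bibitem{Mec} E.~S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.

\bibitem{MMMO} S.~Mei, T.~Misiakiewicz, A.~Montanari, and R.~I. Oliveira, \emph{Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality}, in Conference on Learning Theory, 2017.

\bibitem{MH} A.~Melchor~Hernandez, \emph{On a Central Limit Theorem and Sanov's principle for quantum neural networks}, arXiv:2606.21721.

\bibitem{MPD} A.~Melchor~Hernandez, D.~Pastorello, and G.~De~Palma, \emph{Mean-field limit from general mixtures of experts to quantum neural networks}, arXiv:2501.14660.

\bibitem{TBD} P.~A.~X. Tognini, L.~Banchi, and G.~De~Palma, \emph{Solving MNIST with a globally trained Mixture of Quantum Experts}, arXiv:2505.14789.

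\bibitem{Wied} M.~Wiedmann, D.~Burgarth, G.~Dirr, T.~Schulte-Herbr\"uggen, E.~Malvetti, and C.~Arenz, \emph{On the convergence of the variational quantum eigensolver and quantum optimal control}, arXiv:2509.05295.

\bibitem{YCCW} X.~You, S.~Chakrabarti, B.~Chen, and X.~Wu, \emph{Analyzing convergence in quantum neural networks: deviations from neural tangent kernels}, arXiv:2303.14844.

\bibitem{YCW} X.~You, S.~Chakrabarti, and X.~Wu, \emph{A convergence theory for over-parameterized variational quantum eigensolvers}, arXiv:2205.12481.

\bibitem{YW} X.~You and X.~Wu, \emph{Exponentially many local minima in quantum neural networks}, arXiv:2110.02479.

\end{thebibliography}

\end{document}
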